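\documentclass[11pt,a4paper]{article}
\usepackage[hmargin=22mm,vmargin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\f}{\boldsymbol{f}}
\newcommand{\fh}{\hat{\boldsymbol{f}}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bz}{\boldsymbol{\zeta}}
\newcommand{\gm}{\gamma_{\max}(k)}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of the consistency of the smoothed\\ Procrustes mean of planar curves}
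\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bigot and Charlier proved that a closed planar curve can be recovered, by a smoothed Procrustes mean, from $J$ noisy copies that have been rescaled, rotated, translated and sampled at $k$ points. We give a short self-contained proof of their theorem. The matching criterion is evaluated at only two points, the estimator and the recentered true parameter, and an elementary stability estimate then bounds the error by that of the smoothing step. The same proof removes the smallness condition on the scalings, allows larger rotations and rougher curves, and doubles the exponent of $k$ in the error bound.
\end{abstract}

\section{Introduction}

This paper concerns the averaging of planar contours whose position, size and orientation change from one observation to the next. A natural method is to smooth the contours, to align them by similarities of the plane, and to average the result. The main theorem of \cite{BC} states that this method is consistent when the contours are finely sampled, even if the noise is not isotropic. Our purpose is to prove that theorem by a simpler argument.

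\subsection{A deformable model for planar curves}

\paragraph{Configurations and shapes.}
A \emph{configuration} is a matrix $y\in\R^{k\times2}$, whose rows $y_1,\dots,y_k$ are points of the plane. We use the normalized norm, and we denote averages over the sample by brackets:
\[
\norm{y}^2=\frac1k\sum_{\ell=1}^k|y_\ell|^2,\qquad \av{z_j}=\frac1J\sum_{j=1}^Jz_j .
\]
Throughout, $k\ge3$ and $J\ge2$. A point $b\in\R^2$ is identified with the configuration all of whose rows equal $b$, and such a configuration is called \emph{degenerate}. The configurations with the same \emph{shape} as $y$ are
\[
e^ayR_\alpha+b,\qquad a,\alpha\in\R,\quad b\in\R^2,\qquad\text{where }
R_\alpha=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}.
\]

\paragraph{The observations.}
Let $f:[0,1]\to\R^2$ be an unknown curve and put $\f=(f(\ell/k))_{\ell=1}^k$. The data are
\begin{equation}\label{eq:model}
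\Y_j=e^{a_j^*}(\f+\bz_j)R_{\alpha_j^*}+b_j^*,\qquad j=1,\dots,J,
\end{equation}
where the errors $\bz_j$ and the deformation parameters $(a_j^*,\alpha_j^*,b_j^*)$ form two independent i.i.d.\ samples. For fixed $k$ and deterministic deformations, this is the perturbation model of \cite{Goodall}.

\subsection{Earlier work on the estimation of the mean curve}

\paragraph{A fixed number of points.}
When only $J$ grows, Procrustes means recover the shape of $\f$ under isotropic noise \cite{KM,Le}, but they may fail to do so under other noise distributions \cite{KM}. Inconsistency results for more general group actions are given in \cite{DATP}.

\paragraph{A growing number of points.}
Smoothing before alignment takes advantage of a large $k$. This is studied for deformed signals and images in \cite{BCa}, and for model \eqref{eq:model} in \cite{BC}. Minimax rates for the related model of randomly shifted curves are obtained in \cite{BG}.

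The only proof known to us of the main theorem of \cite{BC} is the original one. It first shows that the matching criterion converges uniformly to a noiseless criterion. The latter is bounded from below by a Taylor expansion, which requires the spectrum of its Hessian, an estimate of its third derivatives, and small deformations. The estimated translations are then computed and analyzed separately. Finally, the errors on all the parameters are carried over to the mean curve.

\subsection{Main contribution}

We keep the estimator of \cite{BC}. Let $c_m(f)=\int_0^1f(t)e^{-2\pi imt}\,dt\in\CC^2$.

\begin{hyp}\label{ass:f}
The curve $f$ is continuous, $f(0)=f(1)$, and $\sum_{m\in\Z}(1+m^2)^s|c_m(f)|^2\le L$ for some $s>\frac12$ and $L>0$. For the values of $k$ under consideration, $\f$ is not degenerate.
\end{hyp}

The data are smoothed with the real $k\times k$ matrix
\[
P=\bigg(\frac1k\sum_{|m|\le\lambda}e^{2\pi im(\ell-\ell')/k}\bigg)_{\ell,\ell'=1}^k,
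\qquad \lambda=k^{\frac1{2s+1}} .
\]
Given $A,\cA>0$, let $\Theta_0$ be the set of families $(a_j,\alpha_j,b_j)_{j=1}^J$ such that
\[
|a_j|\le A,\quad |\alpha_j|\le\cA,\quad b_j\in\R^2,\qquad
\av{a_j}=0,\quad\av{\alpha_j}=0,\quad\av{b_j}=0 .
\]
Each element of $\Theta_0$ gives aligned configurations $Z_j$, whose empirical variance is the matching criterion:
\begin{equation}\label{eq:M}
Z_j=e^{-a_j}(P\Y_j-b_j)R_{-\alpha_j},\qquad \bar Z=\av{Z_j},\qquad M=\av{\norm{Z_j-\bar Z}^2}.
\end{equation}
The \emph{smoothed Procrustes mean} $\fh$ is the value of $\bar Z$ at a minimizer of $M$ on $\Theta_0$. Minimizers exist (Remark \ref{rem:exist}), and any measurable choice among them may be used.

\begin{hyp}\label{ass:noise}
As a vector of $\R^{2k}$, each $\bz_j$ is centered Gaussian. The largest eigenvalue $\gm$ of its covariance matrix satisfies $\gm\,k^{-\frac{2s}{2s+1}}\to0$ as $k\to\infty$.
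\end{hyp}

\begin{theorem}\label{th:main}
Let $A,B>0$ and $0<\cA<\frac\pi2$. In model \eqref{eq:model}, let Assumptions \ref{ass:f} and \ref{ass:noise} hold, and let the $(a_j^*,\alpha_j^*,b_j^*)$ take their values in $[-\frac A2,\frac A2]\times[-\frac\cA2,\frac\cA2]\times[-B,B]^2$. There is a constant $C_0=C_0(f,s,L,A,\cA,B)$ for which the functions
\[
V_1(J,k,x)=C_0\Big(\big(1+\gm\big)k^{-\frac{2s}{2s+1}}+\frac{\gm\,x}{Jk}\Big),\qquad
V_2(J,k,x)=V_1(J,k,x)+C_0\,\frac{1+x}{J}
\]
have the following properties.
\begin{itemize}
\item The configuration $\f_{\Theta_0}$ defined in \eqref{eq:recenter} has the same shape as $\f$, and for all $x>0$,
\begin{equation}\label{eq:main1}
\PP\big(\norm{\fh-\f_{\Theta_0}}^2\ge V_1(J,k,x)\big)\le e^{-x}.
\end{equation}
\item If the $(a_j^*,\alpha_j^*,b_j^*)$ also have mean zero, then for all $x>0$,
\begin{equation}\label{eq:main2}
\PP\big(\norm{\fh-\f}^2\ge V_2(J,k,x)\big)\le e^{-x}.
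\end{equation}
\end{itemize}
For fixed $x$, we have $V_1\to0$ uniformly in $J$ as $k\to\infty$, and $V_2\to0$ as $\min\{J,k\}\to\infty$.
\end{theorem}

This contains Theorem 1.1 of \cite{BC}, with the same $\f_{\Theta_0}$. That theorem assumes $s>\frac32$ and $\cA<\frac\pi4$, and its second part also assumes $A,\cA<0.1$. When $\gm$ is bounded and $x$ is fixed, the explicit bounds of \cite[Section 5.2]{BC} depend on $k$ through $k^{-s/(2s+1)}$, which is replaced here by its square. We make no claim of optimality in $J$.

\paragraph{The argument and its sources.}
The smoothed data can be written in two ways as deformed copies of one configuration plus residuals: once with the true parameters, and once with the estimated ones. The residuals are small in the first representation, hence also in the second, by minimality. It remains to show that the constraints in $\Theta_0$ determine the common configuration in a stable way. This is Proposition \ref{prop:stab}, and its proof takes one average over the $k$ points and one over the $J$ curves. Each average cancels the translations, so that their estimates never have to be studied. No uniform convergence and no derivative of the criterion is needed.

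Several ingredients are borrowed. Complex coordinates are classical in planar shape analysis \cite{Kendall}. The recentering \eqref{eq:recenter} and the passage from \eqref{eq:main1} to \eqref{eq:main2} by concentration of the averaged parameters follow \cite{BC}. Comparing a least squares criterion at its minimizer and at the truth is a standard device; see \cite[Lemma 4.1]{BBS} for its use in an alignment problem. The first half of the proof of Proposition \ref{prop:stab} is an analogue for similarities of an inequality for shifts in \cite[Proposition 4.1]{BCa}, restated in \cite[Proposition 3.1]{BG}. Lemma \ref{lem:smooth} is a version of the usual bias and variance bounds for projection estimators \cite[Chapter 1]{Tsy}. Everything we need is proved below, except Hoeffding's inequality.

\subsection{Organization of the paper}

Section \ref{sec:group} rewrites the model in complex coordinates. Section \ref{sec:ident} gives the stability estimate, and Section \ref{sec:cons} the deterministic error bound that follows from it. These two results and Theorem \ref{th:main} are proved in Appendix \ref{app:proofs}. Appendix \ref{app:tech} treats the smoothing error.

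\section{The similarity group in complex coordinates}\label{sec:group}

\paragraph{Group action.}
We identify $\R^2$ with $\CC$, so that configurations are vectors of $\CC^k$. The map $y\mapsto e^ayR_\alpha+b$ becomes $y\mapsto e^\theta y+b$, with $\theta=a-i\alpha$. Thus
\[
\Theta_0=\big\{(\theta,b)\in Q^J\times\CC^J:\ \av{\theta_j}=\av{b_j}=0\big\},\qquad Q=[-A,A]+i[-\cA,\cA],
\]
and the true parameters $\theta_j^*=a_j^*-i\alpha_j^*$ lie in $\frac12Q$.

\paragraph{Two projections.}
The vectors $\phi_m=(e^{2\pi im\ell/k})_{\ell=1}^k$ depend only on $m$ modulo $k$, and the $k$ residue classes give an orthonormal basis of $\CC^k$. Since $\lambda<\sqrt k$ and $k\ge3$, we have $2\lfloor\lambda\rfloor<k$. Hence $P$ is the orthogonal projection onto the span of the $\phi_m$ with $|m|\le\lambda$. In particular it fixes constants, and
\begin{equation}\label{eq:PY}
P\Y_j=e^{\theta_j^*}P(\f+\bz_j)+b_j^* .
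\end{equation}
The centering map $Hy=y-\frac1k\sum_\ell y_\ell$ is also an orthogonal projection. Its kernel consists of the degenerate configurations.

\paragraph{Bounds on the exponential.}
The condition $\cA<\frac\pi2$ is used through two facts. First, taking real parts gives
\begin{equation}\label{eq:mean}
\big|\av{e^{\theta_j}}\big|\ge e^{-A}\cos\cA>0\qquad\text{for }\theta_1,\dots,\theta_J\in Q.
\end{equation}
Second, with $\kappa=\sin(2\cA)/(2\cA)\in(0,1)$,
\begin{equation}\label{eq:exp}
\kappa e^{-2A}|u-v|\le|e^u-e^v|\le e^{2A}|u-v|\qquad\text{for }u,v\in2Q.
\end{equation}
The upper bound is the mean value inequality on the convex set $2Q$. For the lower bound, write $\frac{u-v}2=p+iq$, so that
\[
|e^u-e^v|=2\,\big|e^{(u+v)/2}\big|\,\big(\sinh^2p+\sin^2q\big)^{1/2}.
\]
Here $|\sinh p|\ge|p|$, and $|\sin q|\ge\kappa|q|$ because $|q|\le2\cA<\pi$.

\section{Identifiability conditions}\label{sec:ident}

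\subsection{Recentering the true parameters}

The true parameters need not belong to $\Theta_0$, but this is corrected by transferring one similarity to $\f$. Put $\tau=\av{\theta_j^*}$ and $\beta=\av{b_j^*}/\langle e^{\theta_j^*}\rangle$, which is well defined by \eqref{eq:mean}, and set
\begin{equation}\label{eq:recenter}
\theta_j^0=\theta_j^*-\tau,\qquad b_j^0=b_j^*-e^{\theta_j^*}\beta,\qquad \f_{\Theta_0}=e^{\tau}(\f+\beta).
\end{equation}
Then $\theta_j^0\in Q$ and $\av{\theta_j^0}=\av{b_j^0}=0$, that is, $(\theta^0,b^0)\in\Theta_0$. Equation \eqref{eq:PY} becomes
\begin{equation}\label{eq:rep}
P\Y_j=e^{\theta_j^0}(\f_{\Theta_0}+\eta_j)+b_j^0,\qquad\text{where }\eta_j=e^\tau\big(P\f-\f+P\bz_j\big).
\end{equation}

\subsection{Stability on the constraint set}

If two configurations have nearly the same images under two elements of $\Theta_0$, then they are nearly equal, with a constant that depends on neither $J$ nor $k$.

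\begin{proposition}\label{prop:stab}
Let $(\theta,b),(\theta',b')\in\Theta_0$ and $g,g'\in\CC^k$, with $Hg\ne0$. Put
\begin{equation}\label{eq:r}
r_j=\big(e^{\theta_j}g+b_j\big)-\big(e^{\theta_j'}g'+b_j'\big).
\end{equation}
Then
\[
\norm{g-g'}\le C(A,\cA)\,\frac{\norm g}{\norm{Hg}}\,\av{\norm{r_j}}.
\]
\end{proposition}

\section{Consistency results}\label{sec:cons}

Proposition \ref{prop:stab} implies that the alignment increases the smoothing error by at most a constant factor.

\begin{theorem}\label{th:det}
Let Assumption \ref{ass:f} hold, and let the deformation parameters be bounded as in Theorem \ref{th:main}. Whatever the values of $\bz_1,\dots,\bz_J$, every minimizer of $M$ on $\Theta_0$ satisfies
\[
\norm{\fh-\f_{\Theta_0}}^2\le C(f,A,\cA,B)\,\Big(\norm{P\f-\f}^2+\av{\norm{P\bz_j}^2}\Big).
\]
\end{theorem}

The two terms on the right are the squared bias and the noise of a linear smoother, and they do not involve the deformations. Bounding them gives \eqref{eq:main1}. When the deformation parameters have mean zero, $\tau$ and $\beta$ are of order $J^{-1/2}$, which gives \eqref{eq:main2}.

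\begin{remark}\label{rem:exist}
The minimum of $M$ on $\Theta_0$ is attained. Indeed, for fixed $\theta$, the criterion is a quadratic function of $b$, whose part of degree two is the empirical variance of the numbers $e^{-\theta_j}b_j$. This variance vanishes only if $b_j=ce^{\theta_j}$ for some $c\in\CC$, and then $\av{b_j}=0$ and \eqref{eq:mean} force $b=0$. By compactness of $Q^J$, the continuous function $M$ therefore tends to infinity on $\Theta_0$ as $b\to\infty$, uniformly in $\theta$.
\end{remark}

\appendix

\section{Proofs}\label{app:proofs}

In each proof, $C$ stands for a positive constant, not always the same, that depends only on the quantities allowed in the statement being proved.

\subsection{Proof of Proposition \ref{prop:stab}}

Let $\delta_j=\theta_j-\theta_j'\in2Q$ and $\rho=\av{\norm{r_j}}$.

\paragraph{Centering each configuration.}
Applying $e^{-\theta_j'}H$ to \eqref{eq:r} gives $e^{\delta_j}Hg-Hg'=e^{-\theta_j'}Hr_j$. Subtract these identities for two indices $j$ and $n$, and use the lower bound in \eqref{eq:exp}:
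\[
|\delta_j-\delta_n|\,\norm{Hg}\le C\,|e^{\delta_j}-e^{\delta_n}|\,\norm{Hg}\le C\big(\norm{r_j}+\norm{r_n}\big).
\]
Since $\av{\delta_j}=0$, we have $\delta_j=\frac1J\sum_n(\delta_j-\delta_n)$, and therefore
\begin{equation}\label{eq:delta}
\av{|\delta_j|}\le C\rho/\norm{Hg}.
\end{equation}

\paragraph{Averaging over the sample.}
Let $w=\langle e^{\theta_j}\rangle$ and $w'=\langle e^{\theta_j'}\rangle$. Since $\av{b_j}=\langle b_j'\rangle=0$, the average of \eqref{eq:r} is $\av{r_j}=wg-w'g'$, that is,
\[
w'(g-g')=\av{r_j}-(w-w')g .
\]
Now $|w'|\ge e^{-A}\cos\cA$ by \eqref{eq:mean}, and $|w-w'|\le e^{2A}\av{|\delta_j|}$ by \eqref{eq:exp}. With \eqref{eq:delta}, this gives $\norm{g-g'}\le C\rho\,(1+\norm g/\norm{Hg})$. The result follows because $\norm{Hg}\le\norm g$.\qed

\subsection{Proof of Theorem \ref{th:det}}

Let $(\hat\theta,\hat b)$ be a minimizer and define the residuals $\hat\eta_j$ by
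\begin{equation}\label{eq:rephat}
P\Y_j=e^{\hat\theta_j}(\fh+\hat\eta_j)+\hat b_j .
\end{equation}
By \eqref{eq:rep}, the aligned configurations at $(\theta^0,b^0)$ are $\f_{\Theta_0}+\eta_j$, so $M(\theta^0,b^0)$ is the empirical variance of the $\eta_j$. Hence
\[
\av{\norm{\hat\eta_j}^2}=M(\hat\theta,\hat b)\le M(\theta^0,b^0)\le\av{\norm{\eta_j}^2}=:\varepsilon^2 .
\]
Apply Proposition \ref{prop:stab} with $(\theta,b,g)=(\theta^0,b^0,\f_{\Theta_0})$ and $(\theta',b',g')=(\hat\theta,\hat b,\fh)$. By \eqref{eq:rep} and \eqref{eq:rephat}, $r_j=e^{\hat\theta_j}\hat\eta_j-e^{\theta_j^0}\eta_j$, so that $\av{\norm{r_j}}\le2e^A\varepsilon$ by the Cauchy--Schwarz inequality. Thus
\[
\norm{\fh-\f_{\Theta_0}}\le C\,\frac{\norm{\f+\beta}}{\norm{H\f}}\,\varepsilon .
\]
The fraction is bounded uniformly in $J$ and $k$. Indeed, $\norm\f\le\sup|f|$, and $|\beta|\le C$ by \eqref{eq:mean}. Moreover $\norm{H\f}^2$ is positive for each $k$ under consideration and, by convergence of Riemann sums, tends to $\int_0^1|f|^2-|\int_0^1f|^2$, which is positive since $f$ is continuous and not constant. Finally, $P\f-\f$ is orthogonal to $P\bz_j$, so that $\varepsilon^2\le e^A\big(\norm{P\f-\f}^2+\av{\norm{P\bz_j}^2}\big)$.\qed

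\subsection{Proof of Theorem \ref{th:main}}

Since $\lambda^{-2s}=\lambda/k=k^{-\frac{2s}{2s+1}}$, Theorem \ref{th:det} and Lemma \ref{lem:smooth} show that, for each $t>0$,
\begin{equation}\label{eq:first}
\norm{\fh-\f_{\Theta_0}}^2\le C\Big(\big(1+\gm\big)k^{-\frac{2s}{2s+1}}+\frac{\gm\,t}{Jk}\Big)
\end{equation}
outside an event of probability at most $e^{-t}$. This proves \eqref{eq:main1} for any $C_0>C$.

Suppose now that the deformation parameters have mean zero. Hoeffding's inequality \cite[Theorem 2]{Hoeffding} states that the average of $J$ independent centered variables with values in $[-K,K]$ exceeds $K\sqrt{2t/J}$ in absolute value with probability at most $2e^{-t}$. We apply it to the real and imaginary parts of $\av{\theta_j^*}$ and $\av{b_j^*}$. By \eqref{eq:mean} and \eqref{eq:exp}, outside an event of probability at most $8e^{-t}$,
\begin{equation}\label{eq:second}
\norm{\f_{\Theta_0}-\f}\le|e^\tau-1|\,\norm\f+|e^\tau\beta|\le C\big(|\av{\theta_j^*}|+|\av{b_j^*}|\big)\le C\sqrt{t/J}.
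\end{equation}
For $t=x+\log9$, both \eqref{eq:first} and \eqref{eq:second} hold with probability at least $1-e^{-x}$. As $\frac1{Jk}\le k^{-\frac{2s}{2s+1}}$, the triangle inequality gives \eqref{eq:main2} for $C_0$ large enough. The same bound on $\frac1{Jk}$ and Assumption \ref{ass:noise} give the limits of $V_1$ and $V_2$.\qed

\section{Technical lemma}\label{app:tech}

\begin{lemma}\label{lem:smooth}
Under Assumptions \ref{ass:f} and \ref{ass:noise}, we have $\norm{P\f-\f}^2\le C(s,L)\,\lambda^{-2s}$ and, for all $t>0$,
\[
\PP\bigg(\av{\norm{P\bz_j}^2}>\gm\Big(\frac{12\lambda}k+\frac{4t}{Jk}\Big)\bigg)\le e^{-t}.
\]
\end{lemma}

\begin{proof}
\emph{The bias term.} Let $c_m\in\CC$ be the Fourier coefficients of $f$ regarded as a complex-valued function, so that $\sum_m|m|^{2s}|c_m|^2\le2L$. As $s>\frac12$, they are summable, and $\f=\sum_mc_m\phi_m$. For $1\le r\le k$, let $I_r$ be the set of integers $m\equiv r\pmod k$ with $|m|>\lambda$. Because $P\f$ is the point of the range of $P$ nearest to $\f$,
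\[
\norm{P\f-\f}^2\le\Big\lVert\sum_{|m|>\lambda}c_m\phi_m\Big\rVert^2
=\sum_{r=1}^k\Big|\sum_{m\in I_r}c_m\Big|^2
\le2L\,\max_r\sum_{m\in I_r}|m|^{-2s},
\]
where the last step is the Cauchy--Schwarz inequality in each $I_r$. On each side of the origin, the $n$-th element of $I_r$ has absolute value at least $\lambda+(n-1)k\ge n\lambda$. The last sum is thus at most $2\lambda^{-2s}\sum_{n\ge1}n^{-2s}$.

\emph{The variance term.} The vector $(P\bz_j)_{j=1}^J$ is the orthogonal projection of $(\bz_j)_{j=1}^J\in\R^{2kJ}$ onto a subspace of real dimension $d=2J(2\lfloor\lambda\rfloor+1)\le6J\lambda$. Its squared Euclidean length $Jk\av{\norm{P\bz_j}^2}$ is therefore distributed as $\sum_{n=1}^d\mu_n\xi_n^2$, with $0\le\mu_n\le\gm$ and independent standard normal variables $\xi_n$. Since $\E\,e^{\xi_n^2/4}=\sqrt2$, Markov's inequality gives
\[
\PP\Big(\sum_{n=1}^d\xi_n^2>2d+4t\Big)\le2^{d/2}e^{-d/2-t}\le e^{-t}.\qedhere
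\]
\end{proof}

\end{document}
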